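# When Does Softmax Suppress Queries and Keys? Sharp Thresholds for Block Sensitivity in Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

When is an attention layer less sensitive to its query and key blocks than to its value and output blocks? A recent analysis of LoRA placement derives this hierarchy for random tokens, assuming large weights and a positive definite query–key matrix. We prove it for every nonzero query–key matrix, of any rank and signature, with a worst-case threshold that is optimal in the context length $n$ up to a factor $n^{o(1)}$. We then determine where it fails. For weights of nearly full stable rank and $n$ polynomially smaller than the squared width, there is a single window of scales in which the hierarchy is reversed by a polynomial factor, and we compute both ends of this window. A sharp threshold on the normalized trace of the query–key matrix decides whether the window closes at a logarithmic or a polynomial logit scale.

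## 1 Introduction

Does softmax really make queries and keys the least responsive blocks of an attention layer? The answer bears on where to place low-rank adapters (Hu et al., 2022). The paper *LoRA in the Right Place* (Anonymous), called LRP below, argues that it does. Its Theorem 3 bounds the derivative of the layer with respect to each block. Its Theorem 4 concludes, for uniformly random unit tokens, that the value and output blocks dominate once the weights are large enough.

That conclusion leaves three issues open. First, it assumes that $W_Q^\top W_K$ has a positive definite symmetric part, which excludes every head narrower than the embedding. Second, its proof divides by upper bounds on the value and output sensitivities, so it compares estimates and not the sensitivities themselves. Third, it gives only a sufficient condition.

This paper addresses all three. Theorems 1 and 2 compare the actual sensitivities and remove positive definiteness. Theorem 3, our main result, gives matching conditions for the hierarchy to hold and to be reversed. Theorem 4 finds the sharp constants when the trace is large, which includes the positive definite case.

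## 2 Related Works

**Adapter Placement and Sensitivity Bounds.** Hu et al. (2022) compare placements empirically, and Yao et al. (2025) study the unequal roles of the attention matrices. Noci et al. (2022) show that query and key gradients vanish under rank collapse, assuming uniform attention. The closest deterministic result is Proposition 2 of Yudin et al. (2025), whose upper bounds show that these gradients fade near both uniform and one-hot attention. We use the covariance form of the attention derivative, familiar from Kim et al. (2021) and Castin et al. (2024), and the Gershgorin bound on the softmax Jacobian (Nair, 2025). Castin et al. also exploit the fact that attention is generically one-hot at large scale. These works do not locate the scales at which the blocks change order.

**Critical Scales of Attention.** Giorlandino & Goldt (2025) relate attention to the random energy model of Derrida (1981). Using methods from statistical physics, they find a transition in expected query gradients at logit scale $\sqrt{2\log n}$. Chen et al. (2025) prove a transition at scale $\log n$ for identity weights, including for the input Jacobian. Hayase & Karakida (2026) give a general rule for such critical scales, and Bao et al. (2024) connect localization of attention to a normalized trace of the query–key matrix. We borrow level counting from the random energy model. The operator norms studied here are governed by exceptional rows, so their thresholds generally differ from those of a typical row.

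## 3 Block Sensitivity at Every Scale

### 3.1 Problem Formulation

Let $X\in\mathbb R^{n\times d}$ have unit rows $x_i^\top$. As in LRP, the weights are $d\times d$ and the layer is

$$F=AXW_VW_O,\qquad A=(a_{ij})=\operatorname{softmax}\big(XW_Q^\top W_KX^\top/\sqrt d\big).$$

Narrower heads are included by padding with zeros. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The sensitivity of a block is $L_\bullet=\sup_{\|\Delta\|_F=1}\|D_{W_\bullet}F[\Delta]\|_F$, and we study

$$R^+=\frac{\max(L_Q,L_K)}{\min(L_V,L_O)},\qquad R^-=\frac{\min(L_Q,L_K)}{\max(L_V,L_O)}.$$

The weights have comparable norms: $W_\bullet=cU_\bullet$ with $c>0$ and $1\le\|U_\bullet\|\le\tau$. Put $M=U_Q^\top U_K\ne0$, $N=U_VU_O$, and

$$\lambda=\frac{c^2}{\sqrt d},\qquad \sigma=\frac{\lambda\|M\|_F}{d},\qquad m=\frac{\operatorname{tr}M}{\|M\|_F},\qquad z_{ij}=\frac{d\,x_i^\top Mx_j}{\|M\|_F}.$$

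The logits are $\sigma z_{ij}$. From Theorem 2 onward, the weights are deterministic and the tokens are independent and uniform on the sphere. Then $\sigma$ is the standard deviation of an off-diagonal logit, and $\sigma m$ is the mean of a diagonal logit.

### 3.2 Ranking the Blocks

**TL;DR.** *Value and output always dominate at large enough scale. Before that, queries and keys dominate in a window whose length is controlled by $\operatorname{tr}M/\|M\|_F$.*

#### 3.2.1 A Toy Example

Take one query and two keys whose logits differ by $\lambda g$, with $g>0$. The derivative of the larger attention weight with respect to $g$ is $\lambda/(4\cosh^2(\lambda g/2))$. It vanishes as $\lambda\to0$ and as $\lambda\to\infty$, but has order $1/g$ at $\lambda=1/g$. A single near tie can therefore amplify the query and key blocks long after most rows have saturated.

#### 3.2.2 Arbitrary Tokens

Let $C_i$ be the covariance matrix of the tokens under the probability vector $(a_{ij})_j$, and let $j(i)$ index a largest entry of that vector. Define

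$$\pi_i=1-a_{i,j(i)},\quad \pi=\max_i\pi_i,\quad p_{ij}=a_{ij}(1-a_{ij}),\quad p=\max_{i,j}p_{ij},\quad \omega=\max_j|W_V^\top x_j|.$$

**Theorem 1 (Comparing the actual sensitivities).** *We have $L_V=\|AX\|\|W_O\|$, $L_O=\|AXW_V\|$, and*

$$L_Q\le\frac{\|W_K\|\|W_O\|}{\sqrt d}\big\|\operatorname{diag}(\|C_iW_V\|)\,X\big\|,\qquad \|C_iW_V\|\le\min\{4\pi_i\omega,\ 2p\|X\|^2\|W_V\|\}.\tag{1}$$

*The same holds with $Q$ and $K$ exchanged. If $\omega>0$ and $\nu:=\max_i|W_V^\top x_{j(i)}|/\omega>2\pi$, then*

$$R^+\le\frac{4\tau^2\lambda\|X\|\,\pi}{\nu-2\pi}.\tag{2}$$

Note that $\nu=1$ when every token attends most to itself.

#### 3.2.3 Arbitrary Weights

**Theorem 2 (No definiteness is needed).** *There is an absolute constant $C$ such that the following hold for all $n\ge2$, $d\ge3$, $\delta\in(0,1/2)$ and $M\ne0$.*

*(a) Let $t=\log(n^2/\delta)$, and suppose that $\Gamma:=m-4\sqrt t-5t\|M\|/\|M\|_F>0$. With probability at least $1-\delta$, simultaneously for all $\sigma\ge\log(4n)/\Gamma$,*

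$$R^+\le8\tau^2\lambda\|X\|(n-1)e^{-\sigma\Gamma}.$$

*(b) Let $\eta\in(0,1)$ and $d\ge C\log(n/\delta)$. With probability at least $1-\delta$, we have $R^+\le\eta$ simultaneously for all*

$$\sigma\ge\frac{Cn\Lambda^{5/2}}{\delta},\qquad\text{where }\Lambda=\log\frac{nd\tau}{\delta\eta\min(1,\|M\|_F)}.$$

The next theorem shows that the order $\sqrt{\log n}$ of the trace condition in (a) and the power of $n$ in (b) are both optimal.

#### 3.2.4 The Reversal Window

Let $M_0$ be the traceless part of $(M+M^\top)/2$.

**Assumption A.** As $n\to\infty$, we have $d=n^{s+o(1)}$ for a fixed $s>1/2$, and

$$\tau=n^{o(1)},\qquad \|M\|_F^2,\ \|N\|_F^2\ge d\,n^{-o(1)},\qquad \sqrt2\,\|M_0\|_F/\|M\|_F\to\rho\in[0,\sqrt2].$$

This permits singular weights, heads of width $d/n^{o(1)}$, and contexts as long as $d^{2-\varepsilon}$. We say that the hierarchy **holds** if $R^+\le n^{-\kappa}$ with probability tending to one, for some $\kappa>0$. It is **reversed** if $R^-\ge n^\kappa$ in the same sense.

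Put $\ell=\sqrt{2\log n}$ and $\Omega=\{(u,v):v\ge1,\ u^2+v^2\le2\}$. For $b\ge0$, let

$$\varphi(b)=\begin{cases}1+b^2,&b\le1,\\2b,&b\ge1,\end{cases}\qquad \zeta_b(v)=\max\{\varphi(b),2bv\}.$$

Given $\mu\in\mathbb R$, the thresholds are defined as follows.

- The *critical trace* is $\mu_*=\sqrt{2(1+\rho^2)}$ if $\rho\le1$, and $\mu_*=1+\rho$ if $\rho\ge1$.
- The *lower edge* is $b_-=\min(b_1,b_2)$. Here $b_1=\big(\bar\mu-\sqrt{\bar\mu^2-1+s/2}\big)_+$ with $\bar\mu=\max(\sqrt2,\mu+\rho)$. The number $b_2$ is the least positive root of $(4\rho^2-2)b^2+4\mu b=1$, or $\infty$ if there is none.
- For $\mu>\mu_*$, the *upper edge* $b_+$ is the largest zero of
$$f_+(b)=\max_{(u,v)\in\Omega}\big\{\max(s,2-u^2-v^2)-4b(\mu+\rho u)+2\zeta_b(v)\big\}-(1-s)_+.$$
- For $\mu<\mu_*$, the *near-tie exponent* is
$$\theta=\max_{u\in\mathbb R}\{2-u^2-\max(1,\mu+\rho u)^2\}=\begin{cases}1,&\mu\le1,\\1-(\mu-1)^2/\rho^2,&1<\mu\le1+\rho^2,\\2-\mu^2/(1+\rho^2),&\mu>1+\rho^2.\end{cases}$$

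**Theorem 3 (The exact window).** *Under Assumption A, suppose that $m/\ell\to\mu\in\mathbb R$ and $\sigma/\ell\to b\in[0,\infty]$.*

*(a) If $b<b_-$, the hierarchy holds.*

*(b) If $\mu>\mu_*$, then $b_-<b_+<\infty$. The hierarchy is reversed for $b_-<b<b_+$ and holds for $b>b_+$.*

*(c) If $\mu<\mu_*$, then $\theta>0$. For each fixed $\varepsilon>0$, the hierarchy is reversed when $b>b_-$ and $\sigma\le n^{\theta-\varepsilon}$, and it holds when $\sigma\ge n^{\theta+\varepsilon}$.*

As an example, take $n=d$ and typical independent Gaussian weights, so that $s=1$, $\mu=0$ and $\rho=1$. The window is

$$(2-\sqrt3+o(1))\sqrt{\log n}<\sigma<n^{1+o(1)}.$$

At $\sigma=n^{1-\varepsilon}$ with $0<\varepsilon<1$, the proof gives $R^-\ge n^{3/2-\varepsilon-o(1)}$. The perturbations achieving this have rank one, so the reversal is visible at every LoRA rank.

When the trace is polynomially large, the natural parameter is the mean diagonal logit.

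**Theorem 4 (Large trace).** *Under Assumption A, suppose that $m=n^{s/2-\beta+o(1)}$ with $0\le\beta<s/2$, and that $\sigma m/\log n\to\gamma\in(0,\infty)$. Put*

$$\gamma_-=1-\beta-\tfrac12(1-s)_+,\qquad\gamma_+=1+\beta.$$

*The hierarchy holds if and only if $\gamma\notin[\gamma_-,\gamma_+]$. If $\beta>0$, it is reversed for $\gamma_-<\gamma<\gamma_+$.*

### 3.3 Comparison with Earlier Guarantees

If every row has logit margin at least $\gamma_{\min}$, then $p\le\pi\le\min\{1,(n-1)e^{-\gamma_{\min}}\}$. Theorem 1 therefore contains LRP's Theorem 3. On the event used in LRP's Theorem 4, inequality (2) bounds the true ratio, with $\|X\|$ in place of $\|X\|^2$ up to a constant.

LRP assumes $(M+M^\top)/2\succeq\alpha I$. For fixed $\alpha$ and $\tau$, this forces $m\asymp\sqrt d$. Theorem 3 shows that $m>(\mu_*+\varepsilon)\sqrt{2\log n}$ already gives suppression from a logarithmic logit scale onward, and that $\mu_*$ cannot be lowered.

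The threshold also improves in the positive definite case, under Assumption A. LRP's condition requires $\alpha\lambda\ge(1+(1-s/2)_++o(1))\log n$. Theorem 4 with $\beta=0$ places the upper threshold at $(\operatorname{tr}M/d)\,\lambda=(1+o(1))\log n$, and $\operatorname{tr}M/d\ge\alpha$.

Finally, $b_->0$ exactly when $s<2$. Theorem 3(a) thus proves the hierarchy at constant logit variance for $d^{1/2+\varepsilon}\le n\le d^{2-\varepsilon}$, a regime in which attention is far from saturated.

## 4 Conclusion

Query and key suppression does not require positive definiteness, and it is not monotone in the weight scale. We have located the window in which it fails and the trace threshold that governs the window's length. As in LRP, the results concern first-order sensitivities of one unmasked head, with independent tokens in Theorems 2–4. They do not by themselves predict accuracy after training. The boundary cases of Theorem 3, and sharp thresholds for $n\ge d^{2-o(1)}$, are not treated here.

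## Appendix

## A Proof for Theorem 1

The derivatives in $W_V$ and $W_O$ are $\Delta\mapsto AX\Delta W_O$ and $\Delta\mapsto AXW_V\Delta$. Their norms are as stated, and are attained at outer products of singular vectors.

Written as a column, row $i$ of $D_{W_Q}F[\Delta]$ is $d^{-1/2}W_O^\top W_V^\top C_iW_K^\top\Delta x_i$. For the key block, replace $W_K^\top\Delta$ by $\Delta^\top W_Q$. Summing squared row norms gives the first bound in (1).

A function of the index $j$ bounded by $K$ in absolute value has variance at most $4K^2\pi_i$ under row $i$, as one sees by centering at its value at $j(i)$. Cauchy–Schwarz then gives $\|C_iW_V\|\le4\pi_i\omega$. Also $C_i=X^\top(\operatorname{diag}(a_i)-a_ia_i^\top)X$. The middle matrix is symmetric with absolute row sums $2p_{ij}$, which gives the other bound.

Row $i$ of $AX$ lies within $2\pi$ of $x_{j(i)}$, so $L_V\ge(1-2\pi)\|W_O\|$. Likewise $L_O\ge(\nu-2\pi)\omega$. By (1),

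$$\max(L_Q,L_K)\le4\pi\omega\|X\|\,\tau c\,\|W_O\|/\sqrt d.$$

Dividing, and using $\omega,\|W_O\|\le\tau c$ and $\nu\le1$, proves (2). ∎

## B Proof for Theorem 2

Let $\xi$ be $\sqrt d$ times a coordinate of a uniform unit vector. Its density is proportional to $(1-t^2/d)_+^{(d-3)/2}$ and is at most $(2\pi)^{-1/2}$. Also $\mathbb Ee^{t\xi}\le e^{t^2/2}$. Given $x_i$, the variables $z_{ij}$ with $j\ne i$ are independent copies of $r_i\xi$, where $r_i=\sqrt d\,|M^\top x_i|/\|M\|_F$.

**(a)** We use the standard argument of Laurent & Massart (2000). Write $x_1=\mathbf g/|\mathbf g|$ with $\mathbf g$ standard Gaussian, so that $d\,x_1^\top Px_1=\mathbb E[\mathbf g^\top P\mathbf g\mid x_1]$. For symmetric traceless $P$, Jensen's inequality gives

$$\log\mathbb Ee^{u\,d\,x_1^\top Px_1}\le\frac{u^2\|P\|_F^2}{1-2u\|P\|}\qquad(0\le2u\|P\|<1).$$

For arbitrary $P$, integrating first over $x_2$ gives

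$$\log\mathbb Ee^{u\,d\,x_1^\top Px_2}\le\log\mathbb Ee^{u^2|P^\top\mathbf g|^2/2}\le\frac{u^2\|P\|_F^2}{2(1-u\|P\|)}\qquad(0\le u\|P\|<1).$$

By Chernoff's bound, in the respective cases, each of

$$d\,x_1^\top Px_1\le2\|P\|_F\sqrt t+2\|P\|t,\qquad d\,x_1^\top Px_2\le\|P\|_F\sqrt{2t}+\|P\|t\tag{3}$$

fails with probability at most $e^{-t}$.

Apply these to $-M_0$ and $M$, using $\|M_0\|_F\le\|M\|_F$ and $\|M_0\|\le2\|M\|$. A union bound over the $n^2$ entries gives $z_{ii}-z_{ij}\ge\Gamma$ for all $i\ne j$ with probability at least $1-\delta$. Then $\nu=1$ and $\pi\le(n-1)e^{-\sigma\Gamma}\le1/4$, so (2) applies.

**(b)** Let $g$ be the minimum over rows of the gap between the two largest entries of $(z_{ij})_j$. Put $\xi_{ij}=z_{ij}/r_i$ and $T=\sqrt{2\log(6n^2/\delta)}$. The event $\mathcal E$ that $|\xi_{ij}|\le T$ for all $i\ne j$ has probability at least $1-\delta/3$.

By the assumption on $d$, we have $(T+2)^2\le d/2$. The log-density of $\xi$ is therefore $O(T)$-Lipschitz on $[-T-2,T+2]$. Comparison with the interval $[t,t+1/T]$ gives

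$$\mathbb P(|\xi-t|\le w)\le CTw\,\mathbb P(\xi>t)\qquad(|t|\le T+1,\ w\le1/T).$$

If row $i$ has gap at most $w$, then for some $j\ne i$ the variable $\xi_{ij}$ is within $w/r_i$ of $\max_{k\ne j}\xi_{ik}$. This maximum does not depend on $x_j$. The events $\{\xi_{ij}>\max_{k\ne j}\xi_{ik}\}$ are disjoint as $j$ varies. Summing over $j$ yields

$$\mathbb P(\text{row }i\text{ has gap}\le w,\ \mathcal E\mid x_i)\le\min(1,CTw/r_i).$$

The variable $r_i^2$ is a convex combination of variables distributed as $\xi^2$. If $r_i\le t$, those that are at most $2t^2$ carry at least half the weight. Markov's inequality gives $\mathbb P(r_i\le t)\le2\mathbb P(|\xi|\le\sqrt2t)\le Ct$. Hence, for $Tw\le1/2$,

$$\mathbb P(g\le w,\ \mathcal E)\le CnTw\log(1/(Tw)).$$

This is at most $\delta/3$ for $w=c_0\delta/(n\Lambda^{3/2})$, with $c_0$ a small absolute constant.

Projecting the tokens on a top left singular vector of $U_V$ and using the density bound gives

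$$\mathbb P\big(\nu<\delta/(3n\tau\sqrt d)\big)\le\delta/3.\tag{4}$$

None of these three events depends on $c$. Outside them, $\pi\le ne^{-\sigma w}$. If $\sigma w\ge C'\Lambda$ with $C'$ a large absolute constant, then $2\pi\le\nu/2$. Using $\|X\|\le\sqrt n$ and $\sigma e^{-\sigma w/2}\le1/w$ in (2),

$$R^+\le\frac{8\tau^2d\,n^{3/2}}{\nu\|M\|_F\,w}\,e^{-\sigma w/2}\le\eta.\qquad∎$$

## C Estimates for Theorems 3 and 4

Assumption A is in force from now on.

### C.1 Conventions and Token Geometry

We write w.h.p. for probability tending to one, and w.o.p. for failure probability $O(n^{-K})$ for every $K$. The notation $Y\lesssim Z$ means that, for every $\varepsilon>0$, $Y\le n^\varepsilon Z$ w.h.p., simultaneously over token indices. We write $Y\approx Z$ when both directions hold. The letter $\kappa$ denotes a positive constant that may change. The exceptional set of a w.o.p. statement contributes negligibly to expectations of polynomially bounded variables.

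We use the following standard facts.

- **Bernstein and Chernoff.** For independent $Y_i\in[0,t]$, we have $\sum Y_i\lesssim t+\sum\mathbb EY_i$ w.o.p. A binomial variable with mean at least $n^\kappa$ is within a factor two of its mean w.o.p.
- **Submatrices** (Vershynin, 2018, Theorem 4.6.1). For a fixed set $S$ of at most $d$ rows, $\mathbb P(\|X_S\|>C(1+t/\sqrt d))\le2e^{-t^2}$.
- **Matrix sums** (Tropp, 2016). Consider matrices with dimensions polynomial in $n$. For fixed $B_j$ and independent random signs,
$$\mathbb E\Big\|\sum\pm B_j\Big\|\le C\sqrt{\log n}\,\max\Big(\Big\|\sum B_jB_j^\top\Big\|,\Big\|\sum B_j^\top B_j\Big\|\Big)^{1/2}.\tag{5}$$
For independent positive semidefinite $Y_j$,
$$\mathbb E\Big\|\sum Y_j\Big\|\le2\Big\|\sum\mathbb EY_j\Big\|+C\log n\;\mathbb E\max_j\|Y_j\|.\tag{6}$$

Each $P\in\{I,U_Q,U_K,U_V^\top,N^\top,M,M^\top\}$ has $\|P\|\lesssim1$ and $\|P\|_F^2\approx d$. By (3) with $t=\log^2n$, w.o.p.,

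$$\Big|\frac{d|Px_i|^2}{\|P\|_F^2}-1\Big|\lesssim d^{-1/2},\qquad|\langle Px_i,Px_j\rangle|\lesssim d^{-1/2}\quad(i\ne j).\tag{7}$$

Whenever we condition on tokens, we take them to satisfy (7).

A union bound gives $\|X_S\|\le C\sqrt{\log n}$ for all $|S|\le d$, w.o.p. Given $w\in\mathbb R^n$, sort its entries by absolute value and cut them into blocks of size $d$, as in Candès et al. (2006). The largest absolute value in each block after the first is at most the average over the preceding block, and the same holds for squares. Summing over blocks gives, w.o.p. and for all $w$ at once,

$$\|\operatorname{diag}(w)X\|^2\lesssim\|w\|_\infty^2+|w|^2/d,\qquad|X^\top w|^2\lesssim|w|^2+\|w\|_1^2/d.\tag{8}$$

In particular $\|X\|\lesssim\chi:=1+\sqrt{n/d}$. Since $s>1/2$, we have $\chi\le d^{1/2-\kappa}$ for large $n$.

### C.2 Statistics of the Logits

Put $y_{ij}=z_{ij}/\ell$, $D_i=(z_{ii}-m)/\ell$ and $V_i=\max_{j\ne i}y_{ij}$.

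Given $x_i$, the density of $y_{ij}$ is $\approx n^{-y^2}$, uniformly on bounded sets. For bounded $y\ge0$, its upper tail is also $\approx n^{-y^2}$. Given $x_i$ and $x_{i'}$, the joint density of $(y_{ij},y_{i'j})$ is $\approx n^{-y^2-y'^2}$ on bounded sets. This follows from (7), because a planar projection of $\sqrt d\,x_j$ has density proportional to $(1-|t|^2/d)_+^{(d-4)/2}$.

For the diagonal, $\ell D_i$ has the law of $(d/|\mathbf g|^2)\,\mathbf g^\top M_0\mathbf g/\|M\|_F$, and $d/|\mathbf g|^2=1+o(1)$ w.o.p. Since $\ell\|M_0\|/\|M\|_F\to0$,

$$\ell^{-2}\log\mathbb E\exp\big(t\ell\,\mathbf g^\top M_0\mathbf g/\|M\|_F\big)\to t^2\rho^2/2\qquad(t\in\mathbb R).$$

By the Gärtner–Ellis theorem, $D_i$ obeys a large deviation principle with speed $\log n$ and rate $x^2/\rho^2$. When $\rho=0$, the rate is zero at the origin and infinite elsewhere.

**Lemma 5 (Fresh keys).** *Let $|J|\ge\sqrt n$, and condition on the tokens outside $J$. For $i$ in a set $I$ disjoint from $J$, fix intervals $K_i\subset[0,3]$, and let $q_i=\mathbb P(y_{ij}\in K_i)$ for $j\in J$. Call row $i$ hit if $y_{ij}\in K_i$ for some $j\in J$. If $|J|\max q_i\to0$ and $|J|\sum q_i\to\infty$, then w.h.p. $(1+o(1))|J|\sum q_i$ rows are hit.*

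*Proof.* Row $i$ is hit with probability $(1+o(1))|J|q_i$. By the joint density estimate, two distinct rows are both hit with probability at most $(|J|^2+|J|n^{o(1)})q_iq_{i'}$. Chebyshev's inequality finishes the proof. ∎

**Lemma 6 (Row profiles).** *For continuous $\psi$, in probability,*

$$\max_i\psi(D_i,V_i)\to\max_\Omega\psi(\rho u,v),\qquad\log_n\sum_in^{\psi(D_i,V_i)}\to\max_\Omega\{2-u^2-v^2+\psi(\rho u,v)\}.$$

*The second largest off-diagonal $y_{ij}$ in each row is at least $1-o(1)$ w.o.p. If $\sigma/\ell\to b<\infty$, then $Z_i:=\sum_{j\ne i}e^{\sigma z_{ij}}\approx n^{\zeta_b(V_i)}$, and $Z_i$ with any one term removed is $\gtrsim n^{\varphi(b)}$.*

*Proof.* Condition on $x_i$. For fixed $y\ge0$, the number of $j\ne i$ with $y_{ij}\ge y$ is $\lesssim n^{(1-y^2)_+}$ w.o.p. If $y<1$, it is also $\gtrsim n^{1-y^2}$ w.o.p. Now $e^{\sigma z_{ij}}=n^{2(\sigma/\ell)y_{ij}}$ and $\varphi(b)=\max_{0\le y\le1}(1-y^2+2by)$. Summing over a fine grid of levels proves the last two sentences of the lemma.

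For the limits, note that w.h.p. all $(D_i,V_i)$ lie in a fixed bounded set. For $v\ge1$ we have $\mathbb P(V_i\ge v\mid x_i)\lesssim n^{1-v^2}$. Combined with the large deviation upper bound, this shows that a small box around $(\rho u,v)$ contains at most $n^{2-u^2-v^2+\varepsilon}$ rows in expectation. Here $\varepsilon\to0$ with the size of the box, and $u=0$ if $\rho=0$. A finite cover and Markov's inequality give both upper bounds.

For the lower bounds, fix an interior point $(u,v)$ of $\Omega$ and a small $\varepsilon>0$. The set $I=\{i\le n/2:|D_i-\rho u|\le\varepsilon\}$ has binomial size with mean $\gtrsim n^{1-u^2}$. Apply Lemma 5 with $J=\{j>n/2\}$ and $K_i=[v,v+\varepsilon]$. It gives $\gtrsim|I|n^{1-v^2}$ hit rows. The expected number of $i\in I$ with $V_i>v+\varepsilon$ is $\lesssim\mathbb E|I|\,n^{1-(v+\varepsilon)^2}$, which is negligible by comparison. So $\gtrsim n^{2-u^2-v^2}$ rows lie in the box. Interior points are dense in $\Omega$, which completes the proof. ∎

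Maximizing a linear function over $\Omega$ gives $\mu_*=\max_\Omega(v-\rho u)$. If $\mu<\mu_*$, some interior point satisfies $\mu+\rho u<v$, and therefore $\theta>0$.

**Lemma 7 (The closest tie).** *If $m/\ell\to\mu<\mu_*$, the minimum gap $g$ of Appendix B satisfies $g\approx n^{-\theta}$.*

*Proof.* A gap of at most $w\le1$ in row $i$ requires $|z_{ij}-\ell t_{ij}|\le w$ for some $j\ne i$, where $t_{ij}=\max_{k\ne j}y_{ik}$. This maximum is independent of $x_j$, and is at least $\max(1,\mu+D_i)-o(1)$ w.o.p. The density of $\xi$ decreases on the positive axis. The large deviation upper bound therefore gives, up to a superpolynomially small term,

$$\mathbb P(g\le w)\lesssim n^2w\,\mathbb E\,n^{-\min\{3,\max(1,\mu+D_1)\}^2}\lesssim wn^\theta.$$

Thus $g\gtrsim n^{-\theta}$.

Conversely, let $u$ attain the maximum defining $\theta$, and put $v=\max(1,\mu+\rho u)$. Then $u^2<1$ and $v<\sqrt2$. Fix $0<\varepsilon<\theta/6$, and reserve a set $J$ of $\lceil n^{1-\varepsilon}\rceil$ tokens. Define

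$$t_i=\max_{j\notin J}y_{ij},\qquad I=\{i\notin J:1-\varepsilon/4\le t_i\le v+\varepsilon\}.$$

Apply the count in the proof of Lemma 6 to the tokens outside $J$, at points $(u,v')$ with $v'\downarrow1$. It gives $|I|\gtrsim n^{1-u^2}$.

Take $K_i=[t_i-w,t_i]$ with $w=n^{-\theta+6\varepsilon}$. For $j\in J$,

$$|J|\,\mathbb P(y_{ij}\ge t_i-w)\lesssim n^{-\varepsilon/2},\qquad|J|\sum q_i\gtrsim wn^{2-\varepsilon-u^2-(v+\varepsilon)^2}\ge n^\varepsilon.$$

So Lemma 5 applies. The probability that row $i$ is hit and another key in $J$ exceeds $t_i$ is $\lesssim|J|q_in^{-\varepsilon/2}$. By Markov's inequality, w.h.p. some hit row has no such key. Its gap is at most $\ell w$. Since $\varepsilon$ is arbitrary, $g\lesssim n^{-\theta}$. ∎

### C.3 From Attention Weights to Sensitivities

Suppose that $\sigma/\ell\to b\in[0,\infty]$. When $b<\infty$, suppose also that $\sigma m/\log n\to\gamma\in\mathbb R$. In that case Lemma 6 gives

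$$p_{ii}\approx n^{-|\gamma+2bD_i-\zeta_b(V_i)|}.\tag{9}$$

For finite $b$, call $(b,\gamma)$ **diffuse** if $\max(\gamma+2b\rho,2\sqrt2b)<\varphi(b)$. This forces $b<\sqrt2-1$. Call it **self-attending** if $\gamma+2b\rho u>\zeta_b(v)$ throughout $\Omega$. Define

$$G^2=p^2+\frac1d\sum_ip_{ii}^2.$$

**Proposition 8.**

*(a) If $G\gtrsim d^{-1/2}$, then $R^-\gtrsim\lambda G/\chi$.*

*(b) In the self-attending case, $R^+\lesssim\lambda G/\chi$.*

*(c) In the diffuse case, if $G\gtrsim d^{-1/2}$, then $R^-\gtrsim\lambda\min(G,1)$.*

*(d) In the diffuse case, suppose that $G\lesssim n^{-\kappa}$, and that either $s\ge1$ or $1+b^2-2\sqrt2b>s/2$. Then $R^+\lesssim\lambda(G+d^{-1/2-\kappa'})$ for some $\kappa'>0$.*

*Proof.* For a query or key perturbation $\Delta$, put $B=\Delta^\top U_K$ or $B=U_Q^\top\Delta$, respectively. Let $e_{ij}=x_i^\top Bx_j$ and $\bar e_i=\sum_ja_{ij}e_{ij}$. Row $i$ of the derivative is

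$$c\lambda\,N^\top\sum_ja_{ij}(e_{ij}-\bar e_i)x_j.\tag{10}$$

Theorem 1 also gives $L_V,L_O\lesssim c\|AX\|$ and $L_V\ge L_O/\tau$.

**Part (a).** Fix $(i,j)$ with $a_{ij}\ge d^{-1+\kappa}$. Take $\Delta=U_Kx_jx_i^\top$ for the query block, or $\Delta=U_Qx_ix_j^\top$ for the key block. In both cases $\|\Delta\|_F\lesssim1$. Put $f_k=\langle N^\top x_k,N^\top x_j\rangle$. By (7), $e_{ij}\approx f_j\approx1$, while $|e_{ik}|,|f_k|\lesssim d^{-1/2}$ for $k\ne j$.

The inner product of (10) with $N^\top x_j$ equals $c\lambda$ times

$$\operatorname{Cov}_{a_i}(e_{i\cdot},f)=p_{ij}(e_{ij}-\mathbb E'e_{i\cdot})(f_j-\mathbb E'f)+(1-a_{ij})\operatorname{Cov}'(e_{i\cdot},f).$$

Here primes denote the distribution $a_i$ conditioned on $k\ne j$. Since $|\operatorname{Cov}'|\lesssim1/d$, the covariance is $\gtrsim p_{ij}$.

Next take $\Delta=U_K/\sqrt d$ for the query block, or $\Delta=U_Q/\sqrt d$ for the key block. The same calculation with $j=i$ shows that every row with $a_{ii}\ge d^{-1+\kappa}$ has norm $\gtrsim c\lambda p_{ii}/\sqrt d$. Entries below $d^{-1+\kappa}$ contribute at most $d^{-2+2\kappa}\chi^2\le d^{-1-\kappa}$ to $G^2$, for small $\kappa$. Consequently,

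$$G\gtrsim d^{-1/2}\quad\Longrightarrow\quad\min(L_Q,L_K)\gtrsim c\lambda G.\tag{11}$$

Let $\hat\sigma=\min(\sigma,\ell)$. Define $H_{ij}=e^{\hat\sigma z_{ij}-\hat\sigma^2/2}/n$ for $i\ne j$, and $H_{ii}=0$. Given either $x_i$ or $x_j$,

$$\mathbb EH_{ij}\lesssim1/n,\qquad\mathbb EH_{ij}^2\lesssim e^{\hat\sigma^2}/n^2.\tag{12}$$

We have $a_{ij}\lesssim H_{ij}$ for $i\ne j$. When $\sigma\le\ell$, this follows from the lower bound on $Z_i$. When $\sigma>\ell$, it follows from $a_{ij}\le e^{\ell(z_{ij}-\ell V_i)}$ and $V_i\ge1-o(1)$.

By Bernstein's inequality, the matrix $h$ with entries $\min(1,H_{ij})$ has row and column sums $\lesssim1$ w.o.p. Hence $\|h\|\lesssim1$ w.o.p., the column sums of $A$ are $\lesssim1$, and $\|A\|\lesssim1$. Thus $\|AX\|\lesssim\chi$, and (11) proves (a).

**Part (b).** Here $\pi_i=1-a_{ii}\le2p_{ii}$ and $\pi\le n^{-\kappa}$ w.h.p. By (1) and (8), $L_Q,L_K\lesssim c\lambda G$. The absolute row sums of $A-I$ are at most $2\pi$, and its absolute column sums are $\lesssim1$. So $\|A-I\|=o(1)$ and $L_O\ge c\|XU_V\|/2$. Finally, (7) gives

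$$\|XU_V\|^2\ge\max(|U_V^\top x_1|^2,\|XU_V\|_F^2/d)\gtrsim\chi^2.$$

**Part (c).** In the diffuse case every softmax denominator is $\approx n^{1+b^2}$, and all entries of $A$ and $H$ are $o(1)$. Using (8), we get

$$A=\operatorname{diag}(a_{ii})+\operatorname{diag}(t_i)H,\qquad t_i\approx1,\qquad\|\operatorname{diag}(a_{ii})X\|\lesssim G.\tag{13}$$

Also $H=h$ w.h.p. By (11), it suffices to show that $\mathbb E\|hX\|\lesssim1$.

We use random-partition decoupling (Vershynin, 2018, Section 6.1). Assign each index to $I$ or $J$ by a fair coin, and put $h_j=(h_{ij}\mathbf 1_{i\in I})_i$. Then $hX$ is four times the average of $\sum_{j\in J}h_jx_j^\top$ over partitions. Fix the partition and condition on the tokens in $I$. The summands are now independent.

By rotational symmetry, row $i\in I$ of the conditional mean of the sum is a multiple of $x_i^\top M$. Its length is $\lesssim d^{-1/2}$, by (12) and the fact that $|\xi|\le\log n$ w.o.p. Since $|M^\top x_i|\approx1$, the mean has norm $\lesssim\chi/\sqrt d\le1$.

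For the fluctuation, symmetrize and apply (5). The two variance terms satisfy, w.o.p.,

$$\Big\|\sum h_jh_j^\top\Big\|\le\|h\|^2\lesssim1,\qquad\Big\|\sum|h_j|^2x_jx_j^\top\Big\|\lesssim\|h\|^2+\|h\|_F^2/d,$$

the second by (8). Finally, $\mathbb E\|h\|_F^2\lesssim n^{2b^2}\le d$, because $2b^2<1/2<s$. This proves (c).

**Part (d), denominator.** We show that $L_O\gtrsim c$. By (13) and $G\lesssim n^{-\kappa}$, it suffices to prove $\|HXU_V\|\gtrsim1$.

Let $S_j=\sum_iH_{ij}$ and $\Phi(r)=\mathbb Ee^{\sigma r\xi}$. Then

$$\mathbb E[S_j\mid x_j]=(1-1/n)e^{-\sigma^2/2}\,\Phi\big(\sqrt d\,|Mx_j|/\|M\|_F\big).$$

The function $\log\Phi$ is convex and lies between $0$ and $\sigma^2r^2/2$, so it is $O(\sigma^2)$-Lipschitz on $[0,2]$. Put $\bar S=(1-1/n)e^{-\sigma^2/2}\Phi(1)$. The density estimate near $\xi=b\ell$ gives $\bar S\approx1$. By (7), (12) and Markov's inequality,

$$\frac1n\sum_j(S_j-\bar S)^2\lesssim\frac1d+n^{2b^2-1}.$$

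Moreover, $|\sum_jU_V^\top x_j|^2\approx n$. Indeed, the diagonal terms sum to $\approx n$, and the sum of the cross terms has second moment $\lesssim n^2/d$. Testing $HXU_V$ against the normalized all-ones vector gives

$$\|HXU_V\|\ge n^{-o(1)}-n^{o(1)}\chi\,(d^{-1/2}+n^{b^2-1/2}).$$

The subtracted term is polynomially small, since $b^2<1/4<s/2$.

**Part (d), numerator.** If $s\ge1$, then $\|X\|\lesssim1$, and (1) gives $L_Q,L_K\lesssim c\lambda p\le c\lambda G$.

Now let $s<1$. The hypothesis implies $b<0.3$, and $\max H_{ij}\le t:=d^{-1/2-\kappa}$ w.h.p. for small $\kappa$. Redefine $h_{ij}=\min(t,H_{ij})$ and put $q=1/d+n^{-4/5}$. By (12) and Bernstein's inequality, $\sum_{j\ne i}a_{ij}^2\lesssim q$.

Since $\|B\|_F\le\tau\|\Delta\|_F$, we may normalize $\|B\|_F=1$. Let $w_{ij}=a_{ij}(e_{ij}-\bar e_i)$ and $E_i=\sum_ja_{ij}e_{ij}^2$. Then

$$\|w_i\|_1^2\le E_i,\qquad|w_i|^2\le2\sum_ja_{ij}^2e_{ij}^2+2E_i\sum_ja_{ij}^2.$$

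Both $E_i$ and $e_{ii}^2$ are at most $|B^\top x_i|^2$. Therefore (8) gives

$$\sum_i|X^\top w_i|^2\lesssim\sum_i(a_{ii}^2+qa_{ii})|B^\top x_i|^2+\sum_{i\ne j}f_{ij}e_{ij}^2,\qquad f_{ij}:=h_{ij}^2+qh_{ij}.\tag{14}$$

Using $qa_{ii}\le q^2+a_{ii}^2$ and (8), the first sum on the right is $\lesssim G^2+q^2n/d$.

Uniformly in $B$, the second sum is at most $\|\sum_{i\ne j}f_{ij}\,x_ix_i^\top\otimes x_jx_j^\top\|$. Decouple as in (c) and condition on the tokens in $I$. The matrices

$$Y_j=\Big(\sum_{i\in I}f_{ij}x_ix_i^\top\Big)\otimes x_jx_j^\top,\qquad j\in J,$$

are independent and positive semidefinite. We have $f_{ij}\le t^2+qt$, and its mean given either token is $\lesssim q/n$. By (8) and Bernstein's inequality, $\|Y_j\|\lesssim t^2+qt+q/d$ w.o.p.

For each fixed unit vector $v$, we have $\langle v,x_j\rangle^2\lesssim1/d$ w.o.p. Hence $\|\mathbb E[f_{ij}x_jx_j^\top\mid x_i]\|\lesssim q/(nd)$, and $\|\sum_j\mathbb EY_j\|\lesssim q\|X\|^2/d\lesssim qn/d^2$. By (6) and Markov's inequality, (14) is

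$$\lesssim G^2+q^2n/d+t^2+qt+qn/d^2.$$

Since $d\le n\le d^{2-\kappa}$, each term after $G^2$ is polynomially smaller than $1/d$. Together with (10), this proves (d). ∎

## D Proof for Theorem 3

We have $\lambda\approx\sigma\sqrt d$. First let $b<\infty$, so that $\gamma=2b\mu$. Then $\lambda\lesssim\sqrt d$, and $\lambda\approx\sqrt d$ if $b>0$.

**Diffuse scales.** By Lemma 6, $dG^2\approx n^{f_-(b)}$, where

$$f_-(b)=\max\Big\{s+4b\bar\mu-2-2b^2,\ \max_{|u|\le1}\big[4b(\mu+\rho u)-u^2-1-2b^2\big]\Big\}.$$

On $[0,\sqrt2]$, the first entry is negative for $b<b_1$ and positive for $b>b_1$. Also $b_1\le\sqrt2-\sqrt{5/4}<0.3$.

For $b\le0.3$, the inner maximum is attained at $u=2b\rho$ and equals $(4\rho^2-2)b^2+4\mu b-1$. After division by $b$, this expression is strictly increasing on $(0,0.3]$. In this range it is therefore negative before $b_2$ and positive after it.

If $b<b_-$, then $1+b^2-2b\bar\mu>s/2$. So $b$ is diffuse, $f_-(b)<0$, and Proposition 8(d) proves part (a). If $b>b_-$ is diffuse, then $f_-(b)>0$, and Proposition 8(c) gives reversal.

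**Intermediate scales.** Suppose that $b$ is neither diffuse nor self-attending. Then $b>0$, and we claim that $p\approx1$.

If $\gamma+2b\rho u-\zeta_b(v)$ vanishes somewhere on $\Omega$, the claim follows from (9) and Lemma 6. Otherwise this function is negative throughout the connected set $\Omega$. Evaluating at $(1,1)$ gives $\gamma+2b\rho<\varphi(b)$. As $b$ is not diffuse, $v_0:=\varphi(b)/(2b)$ lies in $[1,\sqrt2]$.

By Lemma 6, some row has $(D_i,V_i)=(0,v_0)+o(1)$. Its softmax denominator, its largest off-diagonal term, and the sum of its other terms are all $\approx n^{\varphi(b)}$. This proves the claim. Proposition 8(a) now gives $R^-\gtrsim\sqrt d/\chi$, so the hierarchy is reversed.

**Self-attending scales.** For $b>0$,

$$\gamma+2b\rho u-\zeta_b(v)=2b\Big[\mu+\rho u-\max\Big(\frac{\varphi(b)}{2b},v\Big)\Big].$$

The bracket is continuous and nondecreasing in $b$. Its minimum over $\Omega$ tends to $-\infty$ as $b\to0$, and equals $\mu-\mu_*$ for $b\ge1$. Thus no scale is self-attending if $\mu<\mu_*$. If $\mu>\mu_*$, the self-attending scales form an interval $(b_0,\infty)$. We have $b_0\ge b_-$, because scales below $b_-$ are diffuse.

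On this interval $p\approx\max_ip_{ii}$, so (9) and Lemma 6 give $(\lambda G/\chi)^2\approx n^{f_+(b)}$. The display shows that $f_+$ decreases strictly to $-\infty$ on $[b_0,\infty)$. At $b_0$ the bracket vanishes at some point of $\Omega$, so $f_+(b_0)\ge s-(1-s)_+>0$. Hence $b_+$ exists and exceeds $b_0$. Proposition 8(a) gives reversal on $(b_0,b_+)$, and Proposition 8(b) gives the hierarchy on $(b_+,\infty)$. This settles all finite $b$.

**The case $b=\infty$, $\mu>\mu_*$.** By Lemma 6, w.h.p. $z_{ii}-z_{ij}\ge(\mu-\mu_*)\ell/2$ for all $i\ne j$. Thus $\nu=1$ and $\pi\le ne^{-\sigma\ell(\mu-\mu_*)/2}$. Since $\sigma\ell/\log n\to\infty$, inequality (2) gives the hierarchy.

**The case $b=\infty$, $\mu<\mu_*$.** If $\sigma\ge n^{\theta+\varepsilon}$, Lemma 7 gives $\sigma g\ge n^{\varepsilon/2}$ and $g\ge n^{-2}$ w.h.p. Then $\pi\le ne^{-\sigma g}$, together with (2) and (4) at $\delta=1/n$, gives the hierarchy.

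If $\sigma\le n^{\theta-\varepsilon}$, then $\sigma g\to0$, so some row has largest weight at most $1/2+o(1)$. The largest weight of every row is $\gtrsim1$: this holds at $\sigma=\ell$ by Lemma 6, and the largest softmax weight is nondecreasing in $\sigma$. Hence $p\approx1$. Proposition 8(a) gives $R^-\gtrsim\sigma\sqrt d/\chi$, witnessed by the rank-one perturbations in its proof. ∎

## E Proof for Theorem 4

Here $b=0$ and $\lambda\approx n^\beta$. By (9), $p_{ii}\approx n^{-|\gamma-1|}$ for every $i$. The off-diagonal weights are $\approx n^{-\max(1,\gamma)}$. Therefore $G\approx\chi n^{-|\gamma-1|}$, where $\chi\approx n^{(1-s)_+/2}$. Note also that $\lambda G\gtrsim1$ implies $G\gtrsim d^{-1/2}$.

If $\gamma<1$, the regime is diffuse and $\lambda G\approx n^{\gamma-\gamma_-}$. For $\gamma<\gamma_-$, Proposition 8(d) gives the hierarchy. For $\gamma_-\le\gamma<1$, Proposition 8(c) gives $R^-\gtrsim n^{\min(\gamma-\gamma_-,\,\beta)}$.

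If $\gamma\ge1$, then $\lambda G/\chi\approx n^{\gamma_+-\gamma}$. For $\gamma\le\gamma_+$, Proposition 8(a) gives $R^-\gtrsim n^{\gamma_+-\gamma}$. For $\gamma>\gamma_+$, the regime is self-attending, and Proposition 8(b) gives the hierarchy.

In particular, $R^+\ge R^-\gtrsim1$ throughout $[\gamma_-,\gamma_+]$, so the hierarchy does not hold there. When $\beta>0$, the exponents above are positive in the interior of the interval, which gives reversal. ∎
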